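# Analysis by Reduction with Linearly Many Categories: Zero-Reversible Constraints Suffice, Strictly Locally Testable Ones Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mráz, Otto, and Plátek learn restarting automata from positive data by requiring all constraints to be strictly locally testable. We ask whether a teacher can bring an arbitrary analysis by reduction into this form by inserting categories into the sentences, keeping the order in which the words are eliminated. At linear cost this is impossible. For one automaton with two rewriting instructions, strictly locally testable constraints, and even star-free ones, need annotated sentences of length $\Omega(n\log\log n)$ for infinitely many $n$. With zero-reversible constraints, linear length suffices for every restarting automaton. The resulting automaton can be identified in the limit from its unmarked reductions and its simple sentential forms. It also follows that, if steps have to reduce weight rather than length, zero-reversible constraints lose no input languages.

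## 1 Introduction

A restarting automaton simplifies a sentence by local reductions, each guarded by regular constraints on its left and right context. Regular languages cannot be identified from positive data. The protocol of Mráz, Otto, and Plátek [9] therefore admits only strictly $k$-testable constraints, for a known $k$. Its teacher marks the rewritten factor in each sample and sorts the samples by instruction. The automata obtained accept all growing context-sensitive languages and some others. Hoffmann [6] studied a learnable variant with $k$-reversible constraints, and also placed it between the growing context-sensitive and the context-sensitive languages.

Analysis by reduction is meant for sentences that are annotated with categories, and its linguistic content lies in the order in which words can be removed. By Medvedev's theorem [8], a suitable annotation makes every regular constraint local. However, one reduction may invalidate the entire annotation. This raises the following question. *Can every analysis by reduction be made learnable, with its elimination orders intact, by inserting only linearly many categories?*

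The answer depends on the class of constraints. It is negative for strictly locally testable constraints, and for all star-free ones, whatever auxiliary symbols are used (Theorem 3). It is positive for Angluin's zero-reversible languages [3] (Theorem 1), and then the learner needs no parameter $k$, no marking, and no sorting (Corollary 1). For shrinking restarting automata [7] we obtain an exact characterization: zero-reversible constraints give all their languages, and hence all RRWW languages (Theorem 2). These positive results play the role that Sakakibara's reversible normal form [13] plays for context-free grammars.

Several ideas come from earlier work. Projecting away categories and measuring their number follows the study of lexicalized restarting automata [10]. Our annotations are factorization forests in the spirit of Simon [15]. The alternation of maximal runs and small groups in them is taken from the data structure of Amarilli, Jachiet, and Paperman [2] for the dynamic word problem [16]. What we add is that such a forest can be verified reversibly, for every finite monoid. Alpay and Basaran [1] study locally checkable annotations that are stable under substitutions, with a logarithmic bound for all regular languages. Digit reversal, and charging each interaction to one level of a tree, are familiar from lower bounds for partial sums [11]. Those bounds concern online data structures, whereas our teacher knows the whole analysis in advance.

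## 2 Definitions and notations

The empty word is denoted by $\lambda$. We describe restarting automata (RRWW-automata) by meta-instructions, as in [9].

**Definition 1.** A *restarting automaton* $M=(\Sigma,\Gamma,I)$ has an input alphabet $\Sigma$, a working alphabet $\Gamma\supseteq\Sigma$, and a finite set $I$ of instructions of two kinds.

1. A *rewriting instruction* $(E_l,x\to y,E_r)$, with $|x|>|y|$, allows the step $uxv\vdash uyv$ for all $u\in E_l$ and $v\in E_r$.
2. An *accepting instruction* $(E,\mathsf{Accept})$ declares the words of $E$ to be *simple sentential forms*.

The *constraints* $E_l,E_r,E\subseteq\Gamma^*$ are regular. In a *shrinking* restarting automaton the condition $|x|>|y|$ is replaced by the following one: the symbols have positive integer weights, and $x$ is heavier than $y$.

Unless it is called shrinking, an automaton is length-reducing. Jurdziński and Otto [7] proved that shrinking restarting automata accept exactly the languages of the finite-change automata of [5].

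**Definition 2.** An *analysis* of $w\in\Sigma^*$ is a sequence of steps, each given with its instruction and its place, that leads from $w$ to a simple sentential form. A position of $w$ is *eliminated* by the first step whose rewritten factor $x$ contains it. The *elimination order* lists the eliminated positions by time, and within one step from left to right. By $O(M)$ we denote the set of pairs $(w,\sigma)$ such that $\sigma$ is the elimination order of an analysis of $w$. The *input language* $L(M)$ consists of the words of $\Sigma^*$ that have an analysis.

**Definition 3.** Let $N$ have the input alphabet $\Sigma\cup\Delta$, where $\Delta$ is a set of *categories* disjoint from $\Sigma$, and let $\Pr$ erase the categories. An analysis of $z$ by $N$ *yields* the pair $(\Pr(z),\sigma)$, where $\sigma$ is its elimination order restricted to the positions of $\Pr(z)$. We say that $N$ *reproduces $M$ with expansion $f$* if

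- the analyses of $N$ yield exactly the pairs in $O(M)$, and
- each $(w,\sigma)\in O(M)$ is yielded by an analysis of a word of length at most $f(|w|)$.

In this case $\Pr(L(N))=L(M)$. The categories may depend on the intended analysis, and $N$ may use any auxiliary symbols.

*Example 1.* The automaton $M_2$ over $\Sigma=\{a,b\}$ has the instructions
$$((\Sigma\Sigma)^*,\,a\to\lambda,\,\Sigma^*),\qquad((\Sigma\Sigma)^*\Sigma,\,b\to\lambda,\,\Sigma^*),\qquad(\{\lambda\},\mathsf{Accept}).$$
For each ordering $\sigma$ of $n$ positions there is exactly one word $w_\sigma$ with $(w_\sigma,\sigma)\in O(M_2)$. The lengths of the left contexts in its analysis add up to the number of inversions of $\sigma$. So this number has the same parity as the number of $b$'s in $w_\sigma$. Hence, if $\sigma'$ differs from $\sigma$ by a transposition, then $(w_\sigma,\sigma')\notin O(M_2)$.

A language is *zero-reversible* if it is accepted by a partial deterministic finite automaton with at most one final state in which every symbol acts as a partial injection. This class is closed under inverse morphisms and under left and right quotients by a word.

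**Fact 1 ([3]).** *There is a polynomial-time algorithm ZR that computes the canonical acceptor of the smallest zero-reversible language containing a given finite sample. It identifies every zero-reversible language in the limit from positive data.*

Given a morphism $\varphi$ into a finite monoid $S$, we call $\varphi(u)$ the *value* of $u$. We use Green's relations. We write $s\le_{\mathcal J}t$ if $s\in StS$, and we write $s\,\mathcal J\,t$, $s\,\mathcal R\,t$, $s\,\mathcal L\,t$ if $SsS=StS$, $sS=tS$, $Ss=St$, respectively.

**Fact 2 (see [12]).**

1. *$\mathcal R$ is a left congruence and $\mathcal L$ is a right congruence.*
2. *If $st\,\mathcal J\,s$, then $st\,\mathcal R\,s$. If $st\,\mathcal J\,t$, then $st\,\mathcal L\,t$.*
3. *If $st\,\mathcal R\,s$, then $p\mapsto pt$ is injective on the $\mathcal L$-class of $s$.*
4. *A language is star-free iff it is recognized by a finite aperiodic monoid [14]. In such a monoid, $s\,\mathcal R\,t$ and $s\,\mathcal L\,t$ together imply $s=t$.*

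Every strictly locally testable language is star-free.

Finally, suppose that a word undergoes a sequence of insertions and deletions of single symbols. All occurrences that are ever present can be arranged in one *row*, so that the word at each moment is the subsequence of the occurrences present at that moment. To see this, place each new occurrence anywhere between its two current neighbours.

## 3 The power of zero-reversible constraints

We first construct an annotation that can be verified reversibly and that changes little when a word is cut or joined.

Fix a morphism $\varphi:\Theta^*\to S$ into a finite monoid, and put $H=2|S|$. A pair $(s,t)$ is *smooth* if $s\,\mathcal J\,st\,\mathcal J\,t$. A *forest* for $u\in\Theta^*$ has levels $0,\dots,H$. Each level is a factorization of $u$ into *nodes*, as follows.

- The nodes of level $0$ are the letters of $u$.
- For even $h$, the nodes of level $h+1$ are the maximal *runs* of nodes of level $h$ in which the values of any two neighbours form a smooth pair.
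- For odd $h$, the nodes of level $h+1$ are *groups* of two or three consecutive nodes of level $h$. If level $h$ has only one node, this node forms a group by itself.

Every word has a forest, and level $H$ has at most one node. Indeed, let the *depth* of $s$ be the number of steps in a longest strictly ascending $\mathcal J$-chain from $s$. It is less than $|S|$. A product is at least as deep as its factors, and the product of a non-smooth pair is strictly deeper than one of them. Every group of two or three runs contains a non-smooth pair. By induction, if level $2j$ has at least two nodes, then all of them have depth at least $j$.

Each node $X$ of level $h<H$ receives a *tag*. Let $t$ be the value of $X$, and let $\bot$ be a new symbol that counts as $1$ in products.

- If $h$ is odd or $X$ is a first child, the tag is $(h,p,t)$. Here $p$ is the product of the values of the left siblings of $X$, or $\bot$ if there are none.
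- Otherwise the tag is $[h,s,t]$, where $s$ is the value of the left neighbour of $X$. The pair $(s,t)$ is smooth.

The word $\operatorname{ann}(F)$ is obtained from $u$ by writing the tag of each node of the forest $F$ behind the last letter of that node, lower levels first. We add a tag $\mathsf{in}$ at the beginning and a tag $\mathsf{out}_s$ at the end, where $s=\varphi(u)$, or $s=\bot$ if $u=\lambda$. Let $T$ be the finite set of all tags.

**Lemma 1.** *For each language $E$ recognized by $\varphi$ there is a zero-reversible acceptor $B_E$ over $\Theta\cup T$ with the following properties.*

*(a) Every accepted word begins and ends with a tag, and its projection onto $\Theta$ lies in $E$.*

*(b) If $F$ is a forest for a word of $E$, then $\operatorname{ann}(F)$ is accepted.*

*Proof:* The states are the initial state $q_{\rm in}$, the final state $q_{\rm out}$, and all tuples $(r_0,\dots,r_H)$ of registers over $S\cup\{\bot\}$. The tag $\mathsf{in}$ leads from $q_{\rm in}$ to $(\bot,\dots,\bot)$. If $s\in\varphi(E)$, with $\bot$ counted as $1$, then $\mathsf{out}_s$ leads from $(\bot,\dots,\bot,s)$ to $q_{\rm out}$. The other transitions are:

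| symbol | defined if | effect |
|---|---|---|
| $\theta\in\Theta$ | $r_0=\bot$ | $r_0:=\varphi(\theta)$ |
| $(h,p,t)$ | $r_h=t$ and $r_{h+1}=p$ | $r_h:=\bot,\ r_{h+1}:=pt$ |
| $[h,s,t]$ | $r_h=t$, $r_{h+1}\in S$, and $r_{h+1}\,\mathcal L\,s$ | $r_h:=\bot,\ r_{h+1}:=r_{h+1}t$ |

Every symbol acts injectively. For $[h,s,t]$ this follows from smoothness and Fact 2(2),(3). On any input, the product $r_H\cdots r_0$ is the value of the letters of $\Theta$ read so far. This proves (a).

For (b), observe that if all neighbouring pairs in $s_1,\dots,s_m$ are smooth, then $s_1\cdots s_m\,\mathcal L\,s_m$. This follows by induction, since
$$s_1\cdots s_{m-1}s_m\;\mathcal L\;s_{m-1}s_m\;\mathcal L\;s_m .$$
Now use induction along $\operatorname{ann}(F)$. When the tag of a node of level $h$ is reached, the lower registers are empty, $r_h$ is the value of the node, and $r_{h+1}$ is the product of its left siblings, or $\bot$. By the observation, the transition is defined. At the end, $r_H$ holds the value of the whole word. □

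**Lemma 2.** *There is a constant $\kappa$, depending only on $S$, such that the following hold.*

*(a) For each forest $F$ for $u_1\theta u_2$, where $\theta\in\Theta$, there are forests $F_1,F_2$ for $u_1,u_2$ such that $\operatorname{ann}(F)$ can be turned into $\operatorname{ann}(F_1)\,\theta\,\operatorname{ann}(F_2)$ by at most $\kappa$ insertions and deletions of tags.*

*(b) For all forests $F_1,F_2$ for $u_1,u_2$, there is a forest $F$ for $u_1u_2$ such that $\operatorname{ann}(F_1)\operatorname{ann}(F_2)$ can be turned into $\operatorname{ann}(F)$ in the same way.*

*Proof:* Let $G$ be a forest for a word with prefix $u$, and let $G'$ be a forest for a word with suffix $v$. Call the nodes of $G$ inside $u$ and the nodes of $G'$ inside $v$ *available*. We build a forest for $uv$ whose level $h$ has the form $P_hZ_hP'_h$, where:

- $P_h$ is an initial part of level $h$ of $G$, and $P'_h$ is a final part of level $h$ of $G'$. Both consist of available nodes, which keep their subtrees.
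- $Z_h$ consists of at most $10h$ new nodes.
- On each side, at most $10h$ available nodes of level $h$ are unused.

For $h=0$ this is trivial. Given level $h$, take the nodes of level $h+1$ of $G$ whose children all lie in $P_h$, and drop the last of them, if there is one. The others form $P_{h+1}$. Define $P'_{h+1}$ symmetrically. An unused available node of level $h+1$ has been dropped or has an unused child, so there are at most $10h+1$ such nodes on each side.

The stretch of level $h$ that is still uncovered consists of $Z_h$ and, on each side, children of at most two old nodes.

If $h$ is even, cut this stretch into maximal runs. There are at most $|Z_h|+4$ of them. The retained runs are still maximal, because the dropped runs remain next to them.

If $h$ is odd, the stretch has at most $|Z_h|+10$ nodes, and we cut it into groups of two or three. This is possible unless it is a single node. In that case no group has been retained, since a dropped group next to a retained one has at least two children. So the single node is the whole level and forms a group by itself. This completes the construction.

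For even $h$, a tag is determined by the node and its left neighbour. So all nodes of $P_h$ and $P'_h$ keep their tags, except possibly the first node of $P'_h$. For odd $h$, all nodes with a retained parent keep their tags, which leaves at most ten exceptions. Thus only boundedly many tags of available nodes are lost, and only boundedly many tags are new.

For (b), take $G=F_1$ and $G'=F_2$. For (a), apply the construction to $F$ twice, with $(u,v)=(u_1,\lambda)$ and with $(u,v)=(\lambda,u_2)$. The only nodes available in neither application are those containing $\theta$, one on each level. The tags $\mathsf{in}$ and $\mathsf{out}_s$ require a constant number of further changes. □

Next we replace rewriting by deletion.

**Lemma 3.** *Let $M=(\Sigma,\Gamma,I)$ be a shrinking restarting automaton. There are an alphabet $\Theta\supseteq\Sigma$, a regular language $E_0\subseteq\Theta^*$, and a restarting automaton $M'=(\Theta,\Theta,I')$ with the following properties.*

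- *$I'$ consists of one accepting instruction $(E_{\rm acc},\mathsf{Accept})$ and one instruction $(E_l^\theta,\theta\to\lambda,E_r^\theta)$ for each $\theta\in\Theta$.*
- *The analyses of words of $E_0$ yield exactly the pairs in $O(M)$.*
- *Each pair $(w,\sigma)\in O(M)$ is yielded by an analysis of a word of $E_0$ of length $O(|w|)$.*

*Proof:* Let $(E_l^i,x_i\to y_i,E_r^i)$ be the rewriting instructions of $M$. Using *markers* $\langle_i$, $\diamond$, and $\rangle$, we split a step into single insertions and deletions:
$$\begin{gathered}
ux_iv,\quad u\langle_i x_iv,\quad u\langle_i x_i\rangle v,\quad\dots,\quad u\langle_i\,\rangle v,\quad u\langle_i\diamond\rangle v,\quad\dots,\\
u\langle_i\diamond y_i\rangle v,\quad u\diamond y_i\rangle v,\quad u\diamond y_iv,\quad uy_iv.
\end{gathered}\tag{1}$$
Here $x_i$ is deleted and $y_i$ is inserted from left to right. The edits are governed by the following conditions on the left and the right context, where $j$ is quantified existentially.

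| symbol | may be inserted if | may be deleted if |
|---|---|---|
| $\langle_i$ | left is in $E_l^i$; right is in $x_iE_r^i$ | right begins with $\diamond y_i\rangle$ |
| $\rangle$ | left ends with $\langle_jx_j$; right has no marker | left contains $\diamond$ but no opening bracket |
| $\diamond$ | left ends with $\langle_j$; right begins with $\rangle$ | neither context has a marker |
| $b\in\Gamma$ | left ends with $\langle_j\diamond p$, where $pb$ is a prefix of $y_j$; right begins with $\rangle$ | left ends with $\langle_j$; right contains $\rangle$ |

A word without markers allows only the first edit of some sequence (1) that belongs to a step of $M$. Each inner word of (1) allows only the next edit of (1). So the permitted edit sequences between marker-free words are exactly the step sequences of $M$.

Let $\Lambda$ consist of the markers and primed copies of the letters of $\Gamma$. Give each $c\in\Lambda$ a *guard* $\bar c$, and let $\Theta$ consist of $\Sigma$, $\Lambda$, and the guards. A word is *well formed* if it is a product of factors $a\in\Sigma$, $c\in\Lambda$, and $\bar cc$. Its *view* is obtained by erasing the factors $\bar cc$ and dropping the primes.

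A symbol of $\Sigma\cup\Lambda$ may be deleted if both contexts are well formed and their views satisfy its deletion condition. A guard $\bar c$ may be deleted from $u\bar ccv$ if $u$ and $v$ are well formed and their views satisfy the insertion condition of $c$. Each of these rules is one instruction with regular constraints. Let $E_{\rm acc}$ consist of the well-formed words whose view is a simple sentential form of $M$, and let
$$E_0=(\Sigma\cup\{\bar cc\mid c\in\Lambda\})^*.$$

The view of $z\in E_0$ is $\Pr(z)$, and each step of $M'$ performs a permitted edit on the view. So each analysis of $z$ yields a pair in $O(M)$.

Conversely, an analysis of $w$ by $M$ has $O(|w|)$ steps, since each step reduces the weight. It therefore has $O(|w|)$ edits. Form the row of these edits, and write each inserted occurrence as $\bar cc$, primed if it is a letter. This is a word of $E_0$ on which $M'$ can follow the given analysis. □

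**Theorem 1.** *Every restarting automaton $M$, even a shrinking one, is reproduced with linear expansion by a length-reducing restarting automaton $N$ all of whose constraints are zero-reversible.*

*Proof:* Take $M'$ and $E_0$ from Lemma 3, and let $\varphi$ recognize $E_0$ and all constraints of $M'$. Let $\Omega=\Theta\cup T\cup\{g\}$, where $g$ is a new symbol.

We extend each acceptor $B_E$ by a mode, *on* or *off*. The symbol $g$ switches the mode. In mode *on*, the other symbols act as in $B_E$. In mode *off*, tags leave the state unchanged, and letters of $\Theta$ have no transition. The initial and the final mode are *on*. All symbols still act injectively, so the accepted language $\widehat E$ is zero-reversible. By Lemma 1(a), each word of $\widehat E$ projects to a word of $E$, and it neither begins nor ends with a letter of $\Theta$.

The automaton $N$ has the input alphabet $\Omega\cup\{\triangleright\}$, the single auxiliary symbol $\blacktriangleright$, and the instructions

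1. $(\{\lambda\},\ {\triangleright}{\triangleright}\to{\blacktriangleright},\ \widehat{E_0})$;
2. $({\blacktriangleright}\widehat{E_l^\theta},\ \theta\to\lambda,\ \widehat{E_r^\theta})$ for each $\theta\in\Theta$;
3. $({\blacktriangleright}\Omega^*,\ \tau\to\lambda,\ \Omega^*)$ for each $\tau\in T\cup\{g\}$;
4. $({\blacktriangleright}\widehat{E_{\rm acc}},\ \mathsf{Accept})$.

As $\blacktriangleright\notin\Omega$, all these constraints are zero-reversible.

Every analysis by $N$ begins with instruction 1, which ensures that the projection of the input onto $\Theta$ lies in $E_0$. Steps of type 3 do not change this projection, and steps of type 2 change it by a step of $M'$. The final projection lies in $E_{\rm acc}$. So the analysis yields a pair in $O(M)$.

Conversely, let $z_0\vdash\dots\vdash z_m$ be an analysis by $M'$ with $z_0\in E_0$. Start from $\operatorname{ann}(F)$ for a forest $F$ for $z_0$. This word has length $O(|z_0|+1)$. For each step $u_1\theta u_2\vdash u_1u_2$, do the following:

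- pass to $\operatorname{ann}(F_1)\,\theta\,\operatorname{ann}(F_2)$ by Lemma 2(a);
- delete $\theta$;
- pass to the annotation of a forest for $u_1u_2$ by Lemma 2(b).

Altogether at most $2\kappa m\le2\kappa|z_0|$ tags are inserted.

Form the row of this edit sequence, write each inserted tag $\tau$ as $g\tau g$, and put ${\triangleright}{\triangleright}$ in front. The resulting word has length $O(|z_0|+1)$, and its factors $g\tau g$ have no effect on the acceptors. On this word $N$ imitates the insertion of a tag by deleting the two $g$'s around it, and it performs the deletions directly. By Lemma 1(b), the constraints of instructions 1, 2, and 4 hold whenever they are needed. The letters of $\Theta$ are deleted in the same order as by $M'$. □

The teacher who presents $N$ does not have to explain the samples.

**Corollary 1.** *One algorithm, with polynomial update time, identifies in the limit every automaton $N$ constructed in Theorem 1, up to instructions with an empty constraint. It receives only the input alphabet of $N$ and positive presentations of the pairs $(u,v)$ with $u\vdash v$ and of the simple sentential forms.*

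*Proof:* Consider a sample $(u,v)$. If $v$ arises from $u$ by deleting one symbol, the learner records the left and the right context of every position at which this deletion gives $v$. Otherwise the sample comes from instruction 1, and the learner takes the first two symbols of $u$ and the first symbol of $v$ as the rule. For each rule it runs ZR on the recorded left contexts and on the recorded right contexts. It also runs ZR on the simple sentential forms.

For $\theta\in\Theta$ the position is unique, because the true contexts do not have $\theta$ next to the deleted symbol. For $\tau\in T\cup\{g\}$ every recorded position is a legal one. Each rule occurs in only one instruction. Thus each copy of ZR receives a positive presentation of the corresponding constraint, and Fact 1 applies. □

A shrinking automaton can guess the categories by itself. This gives a result on ordinary input languages.

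**Theorem 2.** *Shrinking restarting automata with zero-reversible constraints accept exactly the same input languages as arbitrary shrinking restarting automata. These are the finite-change languages, and they include all RRWW languages.*

*Proof:* Let $L=L(M)$ for a shrinking automaton $M$. Let $N$ be as in Theorem 1, with the set of categories $\Delta$. Choose $c\ge2$ such that each nonempty $w\in L$ equals $\Pr(z)$ for some $z\in L(N)$ with $|z|\le c|w|$.

For each $a\in\Sigma$ we add the symbols $\dot a,\ddot a,a^\sharp,a^\flat$ and the following rules:

- $\dot a\to a^\sharp$, if no singly dotted symbol stands to the left and no $\sharp$- or $\flat$-symbol is present;
- $\ddot a\to a^\flat$, if no doubly dotted symbol stands to the left, no $\flat$-symbol is present, and $a^\sharp$ occurs as the only $\sharp$-symbol;
- $a^\sharp\to\lambda$, if exactly one $\flat$-symbol is present;
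- $a^\flat\to a$, if no $\sharp$-symbol is present.

Distinguishing the side on which the required other symbol stands, we write each rule as one or two instructions. Their constraints have the form $X^*$ or $X^*YX^*$ with disjoint alphabets $X,Y$, so they are zero-reversible.

Starting without $\sharp$- and $\flat$-symbols, these rules can only be applied in cyclic order. They remove all the new symbols iff the singly dotted and the doubly dotted symbols spell the same word. Only then can an instruction of $N$ apply.

The shrinking automaton $N'$ stores nonempty words $v$ of length at most $c+1$ in single symbols $[v]$. Let $\psi([v])=v$, and let $[\lambda]$ mean $\lambda$. Its instructions are the following.

- It may replace any input letter $a$, in any context, by $[\dot av]$. Here $v$ is a word of length at most $c$ over $\Delta$ and the doubly dotted letters.
- For each rewriting instruction $(E_l,x\to y,E_r)$ of $N$ or of the list above, and each symbol $[pxq]$, it has the instruction
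$$\big(\psi^{-1}(E_lp^{-1}),\ [pxq]\to[pyq],\ \psi^{-1}(q^{-1}E_r)\big).$$
- It accepts the inverse image under $\psi$ of the simple sentential forms of $N$. It also accepts $\lambda$ if $\lambda\in L$.

All constraints are zero-reversible. Give weight $3$ to dotted symbols, $2$ to $\sharp$- and $\flat$-symbols, and $1$ to the symbols of $N$. Let the weight of $[v]$ be the total weight of $v$, and let each input letter of $N'$ have weight $3c+4$. Then $N'$ is shrinking.

On a nonempty input $w$, the automaton $N'$ must first replace all input letters, thereby guessing a word $z$. It then verifies that $\Pr(z)=w$ and follows an analysis of $z$ by $N$. Its tape never becomes empty. Hence $L(N')\subseteq L$. Conversely, every $z\in L(N)$ with $\Pr(z)=w$ and $|z|\le c|w|$ can be guessed with its prefix ${\triangleright}{\triangleright}$ inside the first symbol. All other rules rewrite single symbols, so $N'$ can follow any analysis of $z$. Hence $L(N')=L$.

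The converse inclusion is trivial, and the description by finite-change automata is the result of [7]. □

In particular, the protocol of [9], with ZR as its learner for constraints, can teach a shrinking automaton for every RRWW language.

## 4 The limits of strictly locally testable constraints

We now show that Theorem 1 fails for the constraints used in [9]. The counterexample is the automaton $M_2$ of Example 1.

**Theorem 3.** *Let $N$ be a length-reducing restarting automaton whose left and right constraints are star-free, for instance strictly locally testable. If $N$ reproduces $M_2$ with expansion $f$, then there is a $\delta>0$ such that $f(n)\ge\delta\,n\log\log n$ for infinitely many $n$.*

*Proof:* We shall find two regions of the tape that behave alike during some period, and let their steps trade places in time. This transposes two eliminations, which $M_2$ never allows.

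Let $I$ be the set of instructions of $N$, and let $K$ bound the lengths of the rewritten factors. Let $\varphi$ be a morphism into a finite aperiodic monoid $S$ that recognizes all left and right constraints. After adjoining a new identity, we may assume that only $\lambda$ has value $1$ and that $\{1\}$ is a $\mathcal J$-class. For a positive integer $c$ put
$$\begin{gathered}
\ell=K+2|S|,\qquad U=|S|^2\,(2|I||S|^2+1)^{8Kc},\\
R=\max(K,\,2U+10),\qquad D=4K\ell cR+1,\qquad n=R^D.
\end{gathered}$$
Then $\log\log n=O(c)$, so it suffices to prove that $f(n)>cn$.

Write the numbers $0,\dots,n-1$ with $D$ digits in base $R$. Let $\sigma$ be the order whose $t$-th position is obtained by reversing the digits of $t$. Suppose that $f(n)\le cn$, and fix an analysis by $N$ that yields $(w_\sigma,\sigma)$ from a word $z$ with $|z|\le cn$. It has at most $cn$ steps. By *letters* we mean the $n$ original occurrences of $a$ and $b$ in $z$.

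Regard the positions of $z$ as fixed *cells*. The *window* of a step $x\to y$ is the set of cells holding $x$. The step writes $y$ into the first $|y|$ of these cells and leaves the others blank.

*Step 1: a quiet rectangle.* Divide the cells into $n$ intervals, each containing exactly one letter, and number them $0,\dots,n-1$. An *$e$-strip* is the union of the intervals whose numbers have a given sequence of first $e$ digits.

The *critical cells* of a step are:

- the cells of its window;
- the cells at which the $\mathcal R$-class of the value read so far changes, when the right context is read from left to right;
- the cells at which the $\mathcal L$-class of the value read so far changes, when the left context is read from right to left.

Along each context these classes only descend, so a step has at most $\ell$ critical cells. The step is *noisy at level $e$* if two of its critical cells lie in the same $e$-strip but in different $(e+1)$-strips. In that case two consecutive critical cells have this property, and a given pair has it at no more than one level. Hence each step is noisy at fewer than $\ell$ levels. Fix a level $e<D$ with at most $\ell cn/D$ noisy steps.

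Cut $\sigma$ into *slices* of $R^{e+1}$ consecutive entries. Each slice has exactly one letter in each $(e+1)$-strip. The *period* of a slice runs from the step that eliminates its first letter to the step that eliminates its last letter, inclusive. A *rectangle* is a pair of an $e$-strip and a slice. Its steps are the steps of the period whose window meets the strip.

There are $n/R$ rectangles. A step belongs to at most $2K$ of them, since it meets at most $K$ strips and, as $R\ge K$, lies in at most two periods. So fewer than half of the rectangles have a noisy step, because $2K\ell cn/D<n/(2R)$. Also, fewer than half have more than $4KcR$ steps. Fix a rectangle $Q$ with no noisy step and with at most $4KcR$ steps.

The strip of $Q$ consists of $R$ strips of level $e+1$, which we call the *parts* $0,\dots,R-1$. For each step of $Q$, all critical cells inside the strip lie in one part. We say that the step *works in* this part. Each part has a step working in it, namely the one that eliminates its letter of the slice.

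*Step 2: all parts have values in one $\mathcal J$-class.* Let $A_i$ be the current value of part $i$, and let $W=A_0\cdots A_{R-1}$. Consider a step working in part $i$. Let $\beta$ and $\alpha$ be the values of the portions of its left and right context that lie in part $i$. The other parts contain no critical cell, so
$$\alpha\;\mathcal R\;\alpha A_{i+1}\cdots A_{R-1}
\qquad\text{and}\qquad
\beta\;\mathcal L\;A_0\cdots A_{i-1}\beta.\tag{2}$$
If the window extends beyond the strip on one side, then the parts on that side are blank, and the corresponding relation is trivial. By (2) and Fact 2(1), we have $W\,\mathcal J\,A_i$ immediately before and immediately after the step.

Divide the steps of $Q$ into *phases*, that is, maximal sequences of consecutive steps of $Q$ working in the same part. A *break* is the content of the strip between two consecutive phases. The phases other than the first and the last one are the *middle* phases.

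Let $\pi,\pi'$ be the breaks before and after a middle phase, and let the preceding phase work in part $i$. The middle phase does not change part $i$, so
$$W(\pi')\le_{\mathcal J}A_i(\pi')=A_i(\pi)\;\mathcal J\;W(\pi).$$
The following phase gives $W(\pi)\le_{\mathcal J}W(\pi')$ in the same way. Hence $W$ lies in the same $\mathcal J$-class $C$ at all breaks.

At any break, each $A_i$ has the same value as at some break adjacent to a phase of part $i$. So all $A_i$ lie in $C$ at all breaks. At the first break some part still contains a letter, so $C\ne\{1\}$. In particular, no part is blank at a break.

*Step 3: the inner parts have constant values.* We claim that, for $1\le i\le R-2$, the value $A_i$ is the same element $a_i$ at all breaks. This is clear if part $i$ has no middle phase, so assume that it has one.

During the middle phases of part $i$, its two neighbours have values in $C$ and are not blank. The windows of these phases therefore lie entirely inside part $i$. Among these steps choose one whose window ends farthest to the right, and let $\alpha$ be as in (2). The cells of part $i$ to the right of this window do not change between the first and the last break. At each break $\pi$ we thus have $A_i(\pi)\in S\alpha$. By (2), $\alpha$ is $\mathcal J$-below the value that part $i+1$ has at the chosen step, and this value lies in $C$. Hence $\alpha\in C$, and $A_i(\pi)\,\mathcal L\,\alpha$ by Fact 2(2).

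Symmetrically, all the values $A_i(\pi)$ are $\mathcal R$-equivalent. As $S$ is aperiodic, they are equal, which proves the claim. Since $\alpha\ne1$, we also see that part $i$ is never blank between the first and the last break.

*Step 4: the exchange.* Discard the parts $0$ and $R-1$, the parts of the first and the last phase, and all parts in which more than $8Kc$ steps of $Q$ work. At least $R/2-4>U$ parts remain.

The *type* of a remaining part $i$ consists of

- the products $a_1\cdots a_{i-1}$ and $a_{i+1}\cdots a_{R-2}$, and
- for each of its steps in $Q$, in order: the instruction, the values $\beta$ and $\alpha$, and one bit telling whether the step eliminates a letter.

There are at most $U$ types, so two remaining parts $i\ne j$ have the same type. Their values after equally many of their steps agree, and in particular $a_i=a_j$.

Form a new schedule in which, for every $r$, the $r$-th step of part $i$ in $Q$ and the $r$-th step of part $j$ in $Q$ trade places in time. Every step keeps its cells and its instruction. Each of the two parts passes through the same contents as before. At every moment, part $i$ has the value that part $j$ had in the old schedule, and conversely, while all other cells have their old contents.

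Each step still finds its factor in its window. For the moved steps this holds because their windows lie inside their parts. The windows of the other steps between the first and the last break do not meet parts $i$ and $j$. They do not reach across them either, as these parts are never blank. It remains to check the constraints.

- Suppose that the $r$-th step of part $j$ now runs at the old time of the $r$-th step of part $i$. All parts among $1,\dots,R-2$ other than $j$ have their break values. Let $\gamma$ be the value of the cells to the left of part $1$. The left context has the value $\gamma\,a_1\cdots a_{j-1}\,\beta$. By equality of types, this is the value that the $r$-th step of part $i$ saw. The same holds on the right, and the instruction is the same. The moved steps of part $i$ are symmetric.
- At a step of $Q$ working in another part, parts $i$ and $j$ both have the value $a_i=a_j$, in both schedules. The values of its contexts are unchanged.
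- Any other step between the first and the last break lies entirely on one side of the strip, so the strip enters its context only through $W$. Within an old phase of part $i$, the product $a_1\cdots a_{i-1}\,A_i\,a_{i+1}\cdots a_{R-2}$ is replaced by the corresponding product for $j$, and these are equal. The same holds with $i$ and $j$ interchanged. At all other times no part changes its value.

After the last break the two schedules coincide. So the new schedule is an analysis of $z$ by $N$.

Consecutive entries of $\sigma$ differ in their first digit, so they lie in different $(e+1)$-strips. A step whose window lies inside one part therefore eliminates at most one letter. If the step belongs to $Q$, this letter belongs to the slice. Hence exactly one moved step of part $i$ eliminates a letter, and likewise for part $j$. By equality of types, these two steps trade places with each other. The new analysis yields $(w_\sigma,\sigma')$, where $\sigma'$ differs from $\sigma$ by a transposition. By Example 1 this pair is not in $O(M_2)$, a contradiction. □

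The input language of $M_2$ is just $\{\lambda\}\cup a\Sigma^*$, so the obstruction lies entirely in its analyses.

For star-free constraints the obstruction is one of cost, as quadratic expansion always suffices. In the proof of Theorem 1, annotate $\theta_1\cdots\theta_r$ as $s_0\theta_1s_1\cdots\theta_rs_r$, where $s_i=\varphi(\theta_1\cdots\theta_i)$, and hide a tag by one preceding $g$. The resulting constraints are first-order definable, hence star-free (see [4]). Each step of $M'$ then requires $O(n)$ new tags.

## 5 Conclusions

Replacing strictly locally testable constraints by zero-reversible ones has three effects on the learning of analysis by reduction.

1. Every restarting automaton can be taught together with its elimination orders, using annotated sentences of linear length. No class of star-free constraints has this property.
2. The teacher supplies the categories, but no bound $k$, no negative samples, no marks, and no division of the samples into instructions. As in [9], the presentation has to cover all reductions, including those of incorrect sentences.
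3. For shrinking automata, the restriction to learnable constraints costs no input languages.

Two questions are not settled here. First, we do not know the optimal expansion for strictly locally testable or star-free constraints. Second, Theorem 2 needs weights, and Theorem 3 concerns analyses. Neither of them decides whether length-reducing automata with zero-reversible, or with strictly locally testable, constraints accept all RRWW languages as input languages.

## References

1. F. Alpay and B. Basaran. Exact local annotations for regular languages. arXiv:2606.25172, 2026.
2. A. Amarilli, L. Jachiet, and C. Paperman. Dynamic membership for regular languages. In *ICALP 2021*. arXiv:2102.07728.
3. D. Angluin. Inference of reversible languages. *Journal of the ACM*, 29(3):741–765, 1982.
4. R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.
5. B. von Braunmühl and R. Verbeek. Finite-change automata. In *4th GI Conference on Theoretical Computer Science*, LNCS **67**, Springer, 1979, 91–100.
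6. P. Hoffmann. Article on single $k$-reversible restarting automata, in the issue *Non-Classical Models of Automata and Applications V* of *Fundamenta Informaticae*, 2015. doi:10.3233/FI-2015-1145.
7. T. Jurdziński and F. Otto. Shrinking restarting automata. *International Journal of Foundations of Computer Science*, 18(2):361–385, 2007.
8. Yu. T. Medvedev. On the class of events representable in a finite automaton. In E. F. Moore, ed., *Sequential Machines: Selected Papers*, Addison-Wesley, 1964.
9. F. Mráz, F. Otto, and M. Plátek. Learning analysis by reduction from positive data. In *ICGI 2006*, LNCS **4201**, Springer, 2006, 125–136.
10. F. Mráz, F. Otto, and M. Plátek. The degree of word-expansion of lexicalized RRWW-automata. *Theoretical Computer Science*, 410:3530–3538, 2009.
11. M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4):932–963, 2006.
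12. J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.
13. Y. Sakakibara. Efficient learning of context-free grammars from positive structural examples. *Information and Computation*, 97(1):23–60, 1992.
14. M. P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control*, 8(2):190–194, 1965.
15. I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72(1):65–94, 1990.
16. G. Skovbjerg Frandsen, P. B. Miltersen, and S. Skyum. Dynamic word problems. *Journal of the ACM*, 44(2):257–271, 1997.
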